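# The Interaction Cost of Globally Optimal Constrained Reinforcement Learning with Deep Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep actor-critic algorithms for constrained reinforcement learning (CRL) aim at Karush-Kuhn-Tucker (KKT) points and can stall outside the feasible set. This paper determines how many interactions are needed to find a feasible and globally optimal policy, to accuracy $\varepsilon$. The state space is arbitrary, and we assume of the dynamics only that every policy in the class mixes at rate $\lambda\rho^t$. We regard the policy's action distribution, for example a Gaussian, as a channel with Rényi capacities $\Gamma_\alpha$, and set

$$p^*=\min_{1<\alpha\le2}\Big\{\frac{\alpha}{\alpha-1}+\frac{\Gamma_\alpha}{\ln(1/\rho)}\Big\}.$$

For a network with $d$ parameters, $\tilde O(d\varepsilon^{-p^*})$ interactions along one trajectory suffice when all observations are reused. No feasible initial point, Slater condition or critic is needed. Conversely, for every $p<p^*$ there is a $\lambda$ for which every learner needs $\Omega(d\varepsilon^{-p})$ interactions merely to become $\varepsilon$-feasible. A learner with $o(d^2)$ bits of storage can need exponentially many interactions. The upper bound counts interactions and makes no claim of computational efficiency.

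**Index Terms:** Constrained reinforcement learning, observation reuse, global optimality, minimax interaction cost, Rényi capacity.

## I. Introduction

### A. Background

In radio resource management and robotics, a policy must meet long-term constraints, and every interaction with the environment is expensive. Such tasks are modeled as average-cost constrained Markov decision processes (CMDPs). A neural network usually supplies the parameters of a Gaussian action distribution.

Wang, Liu and Lin [1] proposed the single-loop deep actor-critic (SLDAC) algorithm for this setting. It lowers the interaction cost by reusing the latest $O(\log t)$ observations. Their theorem gives approximate KKT conditions at limit points. It assumes a feasible initial point, a Slater condition, and critics that can represent the Q functions. From an infeasible point, SLDAC may converge to what they call the undesired set, which consists of the infeasible stationary points of the constraint violation. They suggest random restarts as a remedy.

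This leaves two questions. How many interactions does it take to solve the CMDP globally from an arbitrary start? How much of the answer is due to observation reuse? We answer both under the ergodicity assumption of [1].

### B. Related Works

*Algorithms for CMDPs.* The methods in [1]–[3] use successive convex approximation and give KKT guarantees. Recent finite-time results for stochastic non-convex constraints also target KKT points and assume constraint regularity [4], [5]. Global guarantees for parameterized policies rely on approximation conditions on the policy class or the critic [6], [7]. Trajectory reuse is known to accelerate convergence to stationary points [8].

*Policy search without value-function assumptions.* Kearns, Mansour and Ng [9] showed that one set of random trajectories can evaluate a whole policy class, at a cost exponential in the horizon. Exponential lower bounds for finite action sets appear in [10]–[12]. We borrow their combination locks, and the device of hiding a latent state behind many random labels.

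The closest rate is due to Hu and Wager [13]. They evaluate one policy from logged data in a partially observed process. If the log-ratio of the target and logging policies is at most $\zeta$, their minimax exponent is $2+\zeta/\ln(1/\rho)$. That exponent is a worst case over policy pairs. Here the state is fully observed, the learner chooses its own actions, and the exponent is found for each given family of action distributions.

*Tools.* Clipping importance weights under a moment bound of order $\alpha\in(1,2]$ comes from [14], [15]. Chatterjee and Diaconis [16] related the cost of importance sampling to relative entropy. Rényi capacity and its center are classical [17], [18]. We also use the leftover hashing argument [19] and Raz's memory lower bound for parity learning [20].

### C. Contributions

- **Global optimality from any start.** An algorithm that reuses all observations solves the CMDP with $\tilde O(d\varepsilon^{-p^*})$ interactions (Theorem 1).
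- **The exact exponent.** No adaptive learner achieves a smaller exponent for all $\lambda$, and the factor $d$ is necessary (Theorem 2). This is the main result. To our knowledge, no matching exponent was known for Gaussian policies, even without constraints.
- **Storage is necessary.** Learners with short storage can need $2^{\Omega(d)}$ interactions to become feasible, however often they restart (Theorem 3).

Section II gives the preliminaries, and Section III presents the algorithm. Section IV contains the analysis, and Section V evaluates the exponent in examples. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

A CMDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, a transition kernel $P$, and costs $C_0,\dots,C_I:\mathcal S\times\mathcal A\to[0,1]$. For a stationary policy $\pi_\theta$, let

$$J_i(\theta)=\lim_{T\to\infty}\frac1T\,\mathbb E_{\pi_\theta}\sum_{t=1}^TC_i(s_t,a_t).$$

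Given budgets $c_1,\dots,c_I$, the problem is

$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le c_i,\quad i=1,\dots,I.\tag{1}$$

**Definition 1** *(Solutions and learners).* A policy is *$\varepsilon$-feasible* if $J_i\le c_i+\varepsilon$ for all $i\ge1$. It is an *$\varepsilon$-solution* if, in addition, its objective is at most $J_0(\theta)+\varepsilon$ for every feasible $\theta$.

A *learner* knows everything except $P$. It follows one trajectory, observes every state, chooses arbitrary actions by a randomized history-dependent rule, and outputs a policy.

### B. Neural Network Parameterization

We write $\pi_\theta(a\mid s)=W_{f_\theta(s)}(a)$. The network $f_\theta$ maps states into a set $\mathcal M$. The family $\{W_m:m\in\mathcal M\}$ consists of probability densities with respect to a $\sigma$-finite measure $da$, and we call it the *head*. In [1], $m$ collects the mean and diagonal covariance of a Gaussian.

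The head is a channel from $m$ to $a$. Throughout,

$$\beta\in[2,\infty),\qquad\alpha=\frac{\beta}{\beta-1}\in(1,2].$$

**Definition 2** *(Rényi capacity).* For a probability measure $\xi$ on $\mathcal M$, let

$$\omega_\xi(a)=\Big(\int W_m(a)^\alpha\,\xi(dm)\Big)^{1/\alpha},\qquad Z(\beta,\xi)=\int\omega_\xi(a)\,da.$$

The capacity of order $\alpha$ is $\Gamma_\alpha=\sup_\xi\beta\ln Z(\beta,\xi)$.

### C. Assumptions on the Problem Structure

Total variation distance $d_{TV}$ is normalized to lie in $[0,1]$.

**Assumption 1** *(Head).*

1) $\mathcal M$ is a compact convex subset of a Euclidean space, and the laws $W_m$ are not all equal.
2) $W_m(a)$ is continuous in $m$ for every $a$, and $m\mapsto W_m$ is Lipschitz in $d_{TV}$.
3) The envelope $\overline W(a)=\max_mW_m(a)$ is integrable.

This covers Gaussian and truncated Gaussian heads whose means and positive variances range over a compact box. It also covers softmax heads with bounded logits.

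**Assumption 2** *(Dynamics and network).*

1) There are $\lambda\ge1$ and $\rho\in(0,1)$ such that every $\pi_\theta$ has a stationary state law $\mathbf P_\theta$ with
$$\sup_sd_{TV}\big(\Pr\nolimits_{\pi_\theta}(s_t\in\cdot\mid s_0=s),\mathbf P_\theta\big)\le\lambda\rho^t,\qquad t\ge0.\tag{2}$$
2) $\Theta\subset\mathbb R^d$ is compact and lies in a ball of radius $\Lambda\ge1$. For all $s$, $d_{TV}(\pi_\theta(\cdot\mid s),\pi_{\theta'}(\cdot\mid s))\le\Lambda\|\theta-\theta'\|$.

Condition (2) is the ergodicity assumption of [1]. Put $r=\ln(1/\rho)$ and

$$p^*=\inf_{\beta\ge2}\{\beta+\Gamma_\alpha/r\}.\tag{3}$$

Both bounds come from one saddle point. To describe it, define

$$g_{\xi,m}(a)=\Big(\frac{W_m(a)}{\omega_\xi(a)}\Big)^{\alpha-1},\qquad\mu(\xi)=\frac1{Z(\beta,\xi)}\iint W_m\,g_{\xi,m}\ln g_{\xi,m}\;\xi(dm)\,da.$$

Here $g_{\xi,m}=0$ where $\omega_\xi=0$, and $0\ln0=0$.

**Lemma 1** *(Saddle point).* Under Assumption 1, $2<p^*<\infty$. There are $\beta\in[2,p^*]$ attaining (3) and $\xi^*$ attaining $\Gamma_\alpha$ with the following properties.

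1) The density $Q=\omega_{\xi^*}/Z(\beta,\xi^*)$ satisfies $\int W_m^\alpha Q^{1-\alpha}da\le e^{(\alpha-1)\Gamma_\alpha}$ for every $m$. In particular, $W_m\ll Q$.
2) The number $D=\mu(\xi^*)-\ln Z(\beta,\xi^*)$ satisfies $D\le r$ and $(\beta-2)(r-D)=0$.
3) $Z(\beta,\cdot)$ and $\mu$ are weakly continuous.

The proof is in Appendix A. From now on, $\alpha,\beta,Q,D$ denote these objects, and $\Gamma=\Gamma_\alpha$.

## III. Algorithmic Framework

Fix an accuracy $\varepsilon\in(0,1/2)$ and a failure probability $\delta\in(0,1)$. Set

$$H=1+\Big\lceil\frac{\ln(8\lambda/\varepsilon)}r\Big\rceil,\qquad u=e^{\Gamma H}(8/\varepsilon)^{\beta-1}.$$

Let $\Theta_\varepsilon\subset\Theta$ be an $\varepsilon/(8\Lambda H)$-net with at most $(1+16\Lambda^2H/\varepsilon)^d$ points. Write $[\theta]$ for a net point nearest to $\theta$, and put

$$B=\Big\lceil\frac{22u}\varepsilon\ln\frac{2(I+1)|\Theta_\varepsilon|}\delta\Big\rceil.$$

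### A. Sampling and Storage

The agent draws $BH$ actions independently from $Q$, regardless of the state, and stores the whole trajectory. It divides the trajectory into $B$ consecutive segments $(s_{j,h},a_{j,h})_{h=1}^H$. The environment is never reset.

### B. The Evaluation Module

Every segment is used to evaluate every policy:

$$\varrho_j(\theta)=\prod_{h=1}^H\frac{\pi_\theta(a_{j,h}\mid s_{j,h})}{Q(a_{j,h})},\qquad\hat J_i(\theta)=\frac1B\sum_{j=1}^B\min\{\varrho_j(\theta),u\}\,C_i(s_{j,H},a_{j,H}).\tag{4}$$

### C. The Actor Module

The actor solves the following problem offline:

$$\min_{\theta\in\Theta_\varepsilon}\hat J_0(\theta)\quad\text{s.t.}\quad\hat J_i(\theta)\le c_i+\varepsilon/2,\quad i=1,\dots,I.\tag{5}$$

> **Algorithm 1: Policy search with full observation reuse**
>
> 1. Collect $BH$ observations with actions drawn from $Q$.
> 2. Form the estimates (4).
> 3. Return a solution of (5). If none exists, report that (1) is infeasible.

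Solving (5) needs no further interaction, although it may take time exponential in $d$.

### D. Key Differences from Closely Related Works

| Work | Target | Setting | Interaction cost |
|---|---|---|---|
| SLDAC [1] | Approximate KKT point | Feasible start, Slater condition, expressive critics | Asymptotic guarantee |
| [9] | Best policy in a class | Finite actions, resets | Exponential in the horizon |
| [13] | Value of one policy | Logged data, bounded policy ratios | Exponent $2+\zeta/r$ |
| This paper | Global solution of (1) | Any start, any head in Assumption 1 | Exponent $p^*$, with a converse |

## IV. Convergence and Interaction Cost Analysis

### A. Uniform Accuracy of the Evaluation Module

**Lemma 2.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$|\hat J_i([\theta])-J_i(\theta)|\le\varepsilon/2\qquad\text{for all }\theta\in\Theta\text{ and }i=0,\dots,I.$$

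The proof is in Appendix B. It does not require the chain to mix under $Q$.

### B. Global Convergence

**Theorem 1** *(Achievability).* Under Assumptions 1 and 2, Algorithm 1 uses

$$O\Big(\varepsilon^{-p^*}\ln\frac1\varepsilon\,\Big[d\ln\frac\Lambda\varepsilon+\ln\frac{I+1}\delta\Big]\Big)$$

interactions, with a constant depending only on the head, $\lambda$ and $\rho$. With probability at least $1-\delta$, any policy it returns is an $\varepsilon$-solution, and it returns one whenever (1) is feasible.

*Proof.* We have $e^{\Gamma H}\le e^{2\Gamma}(8\lambda/\varepsilon)^{\Gamma/r}$. Hence $u/\varepsilon=O(\varepsilon^{-\beta-\Gamma/r})=O(\varepsilon^{-p^*})$, which bounds $BH$ as stated.

On the event of Lemma 2, any output $\hat\theta$ is $\varepsilon$-feasible. If $\theta$ is feasible for (1), then $[\theta]$ is feasible for (5), and

$$J_0(\hat\theta)\le\hat J_0(\hat\theta)+\varepsilon/2\le\hat J_0([\theta])+\varepsilon/2\le J_0(\theta)+\varepsilon.\qquad\blacksquare$$

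**Corollary 1.** Suppose (1) is feasible. Run Algorithm 1 successively with $\varepsilon=\delta=2^{-k}$, $k\ge2$, along one trajectory. Almost surely, every limit point of the outputs is feasible and globally optimal.

*Proof.* By the Borel-Cantelli lemma, all but finitely many runs succeed. The functions $J_i$ are continuous by Appendix B. $\blacksquare$

**Remark 1** *(Exact feasibility).* Suppose some policy meets the budgets $c_i-\varepsilon$. With these budgets, Algorithm 1 returns, with probability at least $1-\delta$, an exactly feasible policy that is $\varepsilon$-optimal among all such policies.

### C. Construction of Hard CMDPs

The converse uses a test on short action sequences. Every policy must fail it often enough for the chain to mix. One hidden policy must pass it almost as often as mixing permits. A learner that does not know this policy must gain very little information from trying.

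**Lemma 3** *(Action test).* For every $\eta\in(0,1)$ there are a prime $q$, points $(m_j)_{j\in\mathbb F_q}$ in $\mathcal M$, an integer $\ell$, and a function $\psi:\mathbb F_q^\ell\times\mathcal A^\ell\to[0,1]$ with the following properties. The function $\psi$ depends on each action only through its cell in a finite measurable partition. If each $v_t$ is uniform on $\mathbb F_q$ and independent of the past, then:

1) $\mathbb E\psi(v,a)\le e^{-\ell(r+2\eta)}$ whenever each $a_t$ is drawn from some $W_m$, with $m$ chosen from the past and $v_t$ by any randomized rule.
2) $\mathbb E\psi(v,a)\ge e^{-\ell(r+6\eta)}$ when $a_t\sim W_{m_{v_t}}$.
3) $\mathbb E_v\psi(v,a)^2\le e^{-\ell p^*(r-\eta)}$ for every fixed $a\in\mathcal A^\ell$.

The proof is in Appendix C. Now fix integers $K,n$, a probability $\kappa$, and a secret $w\in\mathbb F_q^n\setminus\{0\}$. In this construction and in Appendices D and E, $H$ denotes $K\ell$.

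*The lock.* A finite automaton has an idle state $\circ$, an open state $\star$, and running states. A running state holds a position in $\{1,\dots,H\}$ and the record of the current block of $\ell$ steps. At each time the automaton receives a context $x\in\mathbb F_q^n$ and an action $a$, and moves as follows.

- From $\circ$, it moves to position 1 with probability $\kappa$ and otherwise stays idle.
- At position $k$, it records $v=\langle w,x\rangle$ and the cell of $a$. If $\ell\nmid k$, it moves to position $k+1$.
- If $\ell\mid k$, it passes the block with probability $\psi(\text{record})$ and clears the record. A pass leads to position $k+1$, or to $\star$ if $k=H$. A failure leads to $\circ$.
- From $\star$, it moves to $\circ$.

*The CMDP.* Let $\phi$ map a finite set of labels onto the automaton's states, with exactly $G$ labels for each state. When the automaton enters $z$, the CMDP enters $s=(x,y,\iota)$, whose coordinates are drawn independently:

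- $x$ is uniform on $\mathbb F_q^n$;
- $y$ is Bernoulli$(1/4)$ if $z=\star$, and Bernoulli$(1/2)$ otherwise;
- $\iota$ is uniform on $\phi^{-1}(z)$.

Since $z=\phi(\iota)$, this is a fully observed Markov decision process. Its kernel depends on $(w,\phi)$, and it starts with $z_1=\circ$. Take $C_0=0$ and $C_1=y$. If a policy gives $\star$ stationary probability $P_\star$, then

$$J_1=\tfrac12-\tfrac14P_\star.\tag{6}$$

*The network.* Let $f^w(s)=m_{\langle w,x\rangle}$. Represent field elements by $0,\dots,q-1$. One rectified linear unit (ReLU) computes the integer $\sum_iw_ix_i\le nq^2$. A second layer of $nq^2$ ReLUs interpolates $j\mapsto m_{j\bmod q}$. The output is then projected onto $\mathcal M$.

This architecture contains every $f^w$ and has $O(n)$ parameters for fixed $q$. If the parameters range over a box of side $O(n)$, Assumption 2-2) holds with $\Lambda$ polynomial in $n$.

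**Lemma 4** *(Mixing and signal).* There are $\kappa\in(0,1)$ and $\lambda$, depending only on $\ell,r,\eta$, such that:

1) every policy of the form $W_{f(s)}$, for any $f:\mathcal S\to\mathcal M$, satisfies (2);
2) the policy $W_{f^w(s)}$ has $P_\star\ge\frac\kappa2e^{-H(r+6\eta)}$.

The proof is in Appendix D.

### D. Optimality of the Exponent

**Theorem 2** *(Converse).* Fix any head satisfying Assumption 1, any $\rho\in(0,1)$, and any $p<p^*$. There are constants $\lambda,c,\varepsilon_0>0$ with the following property.

Let $\varepsilon<\varepsilon_0$ and $d\ge c^{-1}\ln(1/\varepsilon)$. There are a finite state space and a ReLU policy class with two hidden layers, at most $d$ parameters, and $\Lambda$ polynomial in $d$, such that the following holds. For every learner using at most $cd\varepsilon^{-p}$ interactions, some CMDP satisfies Assumption 2, has one strictly feasible constraint, and gives

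$$\Pr(\text{the output is }\varepsilon\text{-feasible})\le1/4.$$

This remains true if the learner may output any policy of the form $W_{f(s)}$.

The proof is in Appendix E. Theorems 1 and 2 show that $p^*$ is the smallest exponent that is valid for every $\lambda$. Adaptive exploration, critics and unlimited computation cannot lower it.

**Remark 2.** The same bound holds for finding an $\varepsilon$-solution from a feasible start: take $C_0=y$ and a vacuous constraint. The class must grow as $\varepsilon\to0$, since a fixed finite class can be evaluated one policy at a time with $\tilde O(\varepsilon^{-2})$ interactions.

### E. Necessity of Storage

**Theorem 3.** Fix a head satisfying Assumption 1 and $\rho\in(0,1)$. There are $c,\varepsilon_1>0$ such that, for all large $d$, some ReLU policy class with at most $d$ parameters and $\Lambda$ polynomial in $d$ has the following property.

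Suppose a learner carries at most $cd^2$ bits from one step to the next and uses at most $2^{cd}$ interactions. Then it finds an $\varepsilon_1$-feasible member of the class with probability at most $2^{-cd}$ on some strictly feasible CMDP satisfying Assumption 2 with $\lambda=1$.

Appendix F derives this from Raz's theorem. Algorithm 1 solves the same instances with $O(d\ln d)$ interactions.

In contrast, consider SLDAC with random restarts, actor and critics of $O(d)$ weights, and $o(d)$ bits per weight or action. A state in these instances takes $O(d)$ bits. A storage of $O(\log t)$ observations therefore keeps the algorithm within the memory bound up to time $2^{c'd}$, for some $c'>0$. It needs $2^{\Omega(d)}$ interactions to become feasible.

## V. Examples

Two facts help to evaluate (3). First, Hölder's inequality gives, for every density $Q'$,

$$\Gamma_\alpha\le\sup_m\frac1{\alpha-1}\ln\int W_m^\alpha\,(Q')^{1-\alpha}\,da.\tag{7}$$

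Second, $\Gamma_\alpha$ is nondecreasing in $\alpha$ and, being finite here, tends to the Shannon capacity $\Gamma_1$ as $\alpha\downarrow1$ [18]. Consequently,

$$2+\Gamma_1/r\le p^*\le2+\Gamma_2/r.$$

### A. Gaussian Policies

Let $W_m=\mathcal N(m,\sigma^2\mathbf I)$ with $m\in[-R,R]^{n_a}$. For an upper bound, use $Q'=W_0$ and $Q'\propto\overline W$ in (7). For a lower bound, use a uniform input and the entropy power inequality. This gives

$$\frac{n_a}{2r}\ln\Big(1+\frac{2R^2}{\pi e\sigma^2}\Big)\le p^*-2\le\frac{n_a}r\min\Big\{\frac{R^2}{\sigma^2},\ \ln\Big(1+\sqrt{\frac2\pi}\,\frac R\sigma\Big)\Big\}.$$

Thus $p^*-2$ is within absolute constant factors of $n_a\ln(1+R^2/\sigma^2)/r$. The exponent depends on the action dimension, the policy's signal-to-noise ratio and the mixing rate. It does not depend on the state dimension or the network size.

### B. Finite Action Sets

If the head contains every distribution on a finite set $\mathcal A$, then $\Gamma_\alpha=\ln|\mathcal A|$ for every $\alpha$. Hence $p^*=2+\ln|\mathcal A|/r$, which agrees with the evaluation exponent of [13] at $\zeta=\ln|\mathcal A|$.

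### C. Slow Mixing

We have $\Gamma_1\le rp^*\le r\beta+\Gamma_\alpha$ for every $\beta\ge2$. Therefore $rp^*\to\Gamma_1$ as $\rho\to1$. If $\Gamma_2>\Gamma_1$, the variance-based choice $\alpha=2$ is polynomially suboptimal for slowly mixing systems.

## VI. Conclusion

The interaction cost of solving a CMDP globally is linear in the number of policy parameters, up to logarithms. Its exponent in $1/\varepsilon$ is set by the mixing rate and the Rényi capacities of the policy head. Full observation reuse attains this cost, while short storage can make it exponential.

Three limitations remain. The offline problem (5) is not solved efficiently. The exploration phase need not satisfy the constraints. Finally, $\lambda$ in Theorem 2 depends on $p$, so the best exponent for one fixed $\lambda$ could be smaller than $p^*$.

## Appendix A: Proof of Lemma 1

For fixed $a$, $\omega_\xi(a)$ is jointly continuous in $(\beta,\xi)$ and is at most $\overline W(a)$. By dominated convergence, $Z$ is jointly continuous. The set of priors $\xi$ is weakly compact.

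Jensen's inequality gives $Z\ge1$, with strict inequality when $\xi$ is uniform on two points having different laws. Hence every $\Gamma_\alpha$ is finite and positive, (3) is attained, and $2<p^*<\infty$.

Consider

$$F(\beta,\xi)=\beta\big(r+\ln Z(\beta,\xi)\big),\qquad2\le\beta\le p^*+1.$$

This function is concave in $\xi$. By Hölder's inequality, $\omega_\xi(a)$ is log-convex in $1/\alpha=1-1/\beta$, and so is its integral $Z$. Thus $\beta\ln Z$ is the perspective of a convex function, and $F$ is convex in $\beta$.

A continuous convex-concave function on a product of compact convex sets has a saddle point [21]. Call it $(\beta,\xi^*)$. Its value is $p^*r$. Since $F\ge\beta r$, we have $\beta\le p^*$.

*Part 1.* Let $\xi_t=(1-t)\xi^*+t\delta_m$. By concavity, $(\omega_{\xi_t}-\omega_{\xi^*})/t$ increases as $t\downarrow0$. It is bounded below by the integrable function $W_m-\omega_{\xi^*}$. Its integral is nonpositive because $\xi^*$ maximizes $Z$. Monotone convergence gives

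$$\int W_m^\alpha\,\omega_{\xi^*}^{1-\alpha}\,da\le Z(\beta,\xi^*),$$

where the integrand is $+\infty$ if $\omega_{\xi^*}=0<W_m$. Therefore $\int W_m^\alpha Q^{1-\alpha}da\le Z(\beta,\xi^*)^\alpha=e^{(\alpha-1)\Gamma_\alpha}$.

*Parts 2 and 3.* Where $\omega_\xi>0$, we have

$$W_m\,g_{\xi,m}=\omega_\xi\,g_{\xi,m}^\beta,\qquad\int g_{\xi,m}^\beta\,\xi(dm)=1.\tag{8}$$

Let $E_\xi(a)=\omega_\xi\int g_{\xi,m}^\beta\ln g_{\xi,m}\,\xi(dm)$, so that $\mu(\xi)=Z^{-1}\int E_\xi\,da$. Jensen's inequality and $\alpha\le2$ give

$$0\le E_\xi\le\omega_\xi\ln(\overline W/\omega_\xi)\le\overline W.\tag{9}$$

For fixed $a$, $E_\xi(a)$ is weakly continuous in $\xi$ where $\omega_\xi(a)>0$. By (9), it is also continuous where $\omega_\xi(a)=0$. Dominated convergence proves part 3.

Direct differentiation gives $\partial_\beta\omega_\xi=-E_\xi/\beta$. By (9), we may differentiate under the integral, which yields

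$$\partial_\beta F(\beta,\xi^*)=r+\ln Z(\beta,\xi^*)-\mu(\xi^*)=r-D.$$

Since $\beta<p^*+1$ minimizes $F(\cdot,\xi^*)$, this derivative is nonnegative, and it vanishes if $\beta>2$. $\blacksquare$

## Appendix B: Proof of Lemma 2

Let $J_i^H(\theta;s)=\mathbb E_{\pi_\theta}[C_i(s_H,a_H)\mid s_1=s]$. By (2), and by coupling the actions of two policies,

$$|J_i^H(\theta;s)-J_i(\theta)|\le\lambda\rho^{H-1},\qquad|J_i^H(\theta;s)-J_i^H(\theta';s)|\le H\Lambda\|\theta-\theta'\|.$$

These bounds hold for every $H$, so $J_i$ is continuous. For our choice of $H$, they give

$$|J_i^H([\theta];s)-J_i(\theta)|\le\varepsilon/4\quad\text{for every }s.\tag{10}$$

Fix $i$ and a net point $\theta'$. Let $\mathbb E_j$ denote expectation given the history through $s_{j,1}$, and write $\varrho_j=\varrho_j(\theta')$. A change of measure and $H$ applications of Lemma 1-1) give

$$\mathbb E_j[\varrho_jC_i(s_{j,H},a_{j,H})]=J_i^H(\theta';s_{j,1}),\qquad\mathbb E_j\varrho_j^\alpha\le e^{(\alpha-1)\Gamma H}=u^{\alpha-1}\varepsilon/8.$$

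Clipping changes the conditional mean by at most $u^{1-\alpha}\mathbb E_j\varrho_j^\alpha\le\varepsilon/8$. Each summand in (4) lies in $[0,u]$. Its conditional second moment is at most $u^{2-\alpha}\mathbb E_j\varrho_j^\alpha\le u\varepsilon/8$.

Freedman's inequality [22] concerns $B$ martingale differences bounded by $u$, with conditional variances at most $v$. Their average exceeds $x$ in absolute value with probability at most $2\exp(-Bx^2/(2v+2ux/3))$.

With $x=\varepsilon/8$ and $v=ux$, this probability is at most $2\exp(-3B\varepsilon/(64u))$. Take a union bound over $i$ and $\theta'$. Adding the two errors of size $\varepsilon/8$ to (10) proves the lemma. $\blacksquare$

## Appendix C: Proof of Lemma 3

Write $Z^*=Z(\beta,\xi^*)$ and $\mu^*=\mu(\xi^*)$. Uniform measures on lists of prime length, with repetitions allowed, are weakly dense among priors. By Lemma 1-3), some list $(m_j)_{j\in\mathbb F_q}$ has a uniform measure $\xi$ with

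$$|\mu(\xi)-\mu^*|<\eta,\qquad\ln Z(\beta,\xi)\ge\ln Z^*-\eta.$$

Let $g_j=g_{\xi,m_j}$. By (8),

$$\frac1q\sum_jg_j(a)^\beta\le1\quad\text{for every }a.\tag{11}$$

In particular, each $g_j$ is bounded. Put $\Pi=\prod_{t=1}^\ell g_{v_t}(a_t)$, and provisionally define

$$\psi=e^{-\ell(r-D+3\eta)}\,\mathbf 1\{\Pi>e^{\ell(\mu^*-\eta)}\}.$$

This lies in $[0,1]$ because $D\le r$.

*Part 1.* For any points $(m_j')$, Hölder's inequality and (11) give

$$\frac1q\sum_j\int W_{m_j'}\,g_j\,da\le\int\Big(\frac1q\sum_jW_{m_j'}^\alpha\Big)^{1/\alpha}da\le Z^*.$$

Each factor of $\Pi$ therefore has conditional mean at most $Z^*$. By Markov's inequality, the indicator has mean at most $e^{-\ell(D-\eta)}$. This proves part 1.

*Part 3.* For fixed $a$, (11) gives $\mathbb E_v\Pi^\beta\le1$. Hence

$$\mathbb E_v\psi^2\le\exp\big(-\ell[2(r-D)+\beta(\mu^*-\eta)]\big).$$

By Lemma 1-2), $2(r-D)=\beta(r-D)$. The bracket therefore equals

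$$\beta(r+\ln Z^*)-\beta\eta=p^*r-\beta\eta\ge p^*(r-\eta).$$

*Part 2.* Define the probability measure

$$V(j,da)=\frac{W_{m_j}(a)\,g_j(a)\,da}{qZ(\beta,\xi)}.$$

Under $V$, the variable $\ln g_j(a)$ has mean $\mu(\xi)$. It is integrable by (8) and the boundedness of $g_j$.

Let $\mathcal E=\{|\ell^{-1}\ln\Pi-\mu^*|<\eta\}$. By the law of large numbers, we can fix $\ell$ with $V^{\otimes\ell}(\mathcal E)>e^{-\eta\ell}$. When $a_t\sim W_{m_{v_t}}$, a change of measure gives

$$\Pr(\mathcal E)=Z(\beta,\xi)^\ell\,\mathbb E_{V^{\otimes\ell}}[\Pi^{-1}\mathbf 1_{\mathcal E}]>e^{-\ell(D+3\eta)}.$$

Thus part 2 holds with strict inequality.

*Finite partition.* In the definition of $\psi$, replace $g_j$ by $2^{-b}\lfloor2^bg_j\rfloor$. These functions take finitely many values. The replacement can only lower $\psi$, so parts 1 and 3 remain true. As $b\to\infty$, the new test increases to the provisional one. Part 2 therefore holds for large $b$. $\blacksquare$

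## Appendix D: Proof of Lemma 4

Fix a policy $W_{f(s)}$. Since $s_t$ is drawn afresh given $z_t$, the sequence $(z_t)$ is a finite Markov chain. Since $w\ne0$, each $\langle w,x_t\rangle$ is uniform and independent of the past.

Let $\tau$ be the hitting time of $\circ$. If $\tau>t$, the lock has passed at least $(t-2\ell)/\ell$ complete blocks after its initial block. Lemma 3-1) gives

$$\Pr\nolimits_z(\tau>t)\le e^{-(r+2\eta)(t-2\ell)}.$$

Consequently, $U(z)=\mathbb E_ze^{(r+\eta)\tau}$ satisfies $1\le U\le\overline U$, where $\overline U$ depends only on $\ell,r,\eta$. Set $\kappa=\eta/\overline U$. Then

$$\mathbb E[U(z_{t+1})\mid z_t=z]\le\begin{cases}e^{-(r+\eta)}U(z),&z\ne\circ,\\ e^\eta U(z),&z=\circ.\end{cases}$$

Run two independent copies $z_t,z_t'$. The process $\rho^{-t}U(z_t)U(z_t')$, stopped when both copies are idle, is a supermartingale. They therefore fail to be simultaneously idle by time $t$ with probability at most $\overline U^2\rho^t$. Once both are idle, couple them to move together.

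Start one copy from a stationary law, and allow one step to leave an arbitrary CMDP state. This proves (2) with $\lambda=\overline U^2/\rho$.

The mean return time to $\circ$ is at most $1+\kappa\overline U/(r+\eta)\le2$. Thus $\circ$ has stationary probability at least $1/2$. Under $f^w$, Lemma 3-2) shows that a run reaches $\star$ with probability at least $e^{-H(r+6\eta)}$. This proves part 2. $\blacksquare$

## Appendix E: Proof of Theorem 2

**Step 1: Parameters.** We may assume $p>2$. Choose $0<\eta<\min\{1,r/6\}$ with $p^*(r-\eta)>p(r+6\eta)$, and apply Lemmas 3 and 4.

Take the largest $K$ for which $H=K\ell$ satisfies $\kappa e^{-H(r+6\eta)}\ge24\varepsilon$. Then $e^{-H(r+6\eta)}=\Theta(\varepsilon)$. For small $\varepsilon$, it follows that

$$e^{-Hp^*(r-\eta)}\le\varepsilon^p,\qquad\lambda\rho^{3H-1}\le2\varepsilon.\tag{12}$$

Set $c_1=1/2-2\varepsilon$. By (6) and Lemma 4, $f^w$ has $J_1\le1/2-3\varepsilon$, so it is strictly feasible. Every $\varepsilon$-feasible policy has $P_\star\ge4\varepsilon$.

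Choose $n=\Theta(d)$ so that the network has at most $d$ parameters. If $c$ is small enough, the number $N=q^n-1$ of secrets satisfies

$$N\ge q^{2H}\varepsilon^{-4p},\qquad\ln N\ge n/2.\tag{13}$$

It suffices to consider a learner whose output is determined by time $T=\lfloor n\varepsilon^{-p}/100\rfloor$. Extend it by executing its output policy until time $T'=T+3H$. Draw $w$ and $\phi$ uniformly and independently, with $G\ge(T')^2\varepsilon^{-p}$ labels per automaton state.

**Step 2: Removing the labels.** Define a second model in which the labels are independent and uniform, and everything else is unchanged. Denote its law by $\mathbb P_w$.

In the original model, condition on the past labels and the automaton's path. The map $\phi$ is then uniform among the consistent maps. The label at time $t$ repeats an old label with probability at most $t/G$. Otherwise it is uniform among the unused labels. Both statements also hold in the second model.

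We can therefore couple the two models through time $T'$, including their automaton paths, with failure probability at most $(T')^2/G\le\varepsilon^p$.

**Step 3: Likelihood ratios.** Let $\mathbb P_0$ be the law of the same learner when all $x_t,y_t,\iota_t$ are independent and uniform. Let $\mathcal F_t$ contain the observed states, actions and learner's random choices through time $t$. The likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ on $\mathcal F_t$ is

$$L_t(w)=\mathbb E_{\rm lock}\prod_{j\le t}\Big(1+\frac{1-2y_j}2\,\mathbf 1\{z_j=\star\}\Big).\tag{14}$$

Here $\mathbb E_{\rm lock}$ averages over the automaton's coins, with the observed contexts and actions held fixed. Visits to $\star$ are at least $H+2$ steps apart, so

$$\tfrac12\le L_{t'}(w)/L_t(w)\le\tfrac32\qquad\text{whenever }0\le t'-t\le H.\tag{15}$$

Let $\Psi:\mathbb F_q^H\times\mathcal A^H\to[0,1]$ be the product of $\psi$ over the $K$ blocks. For $t\ge H+2$, define

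$$\Psi_t(w)=\Psi\big((\langle w,x_j\rangle)_{j=t-H}^{t-1},\ (a_j)_{j=t-H}^{t-1}\big).$$

Put $b_t=\mathbb P_w(z_t=\star\mid\mathcal F_{t-1})$, which is zero for $t\le H+1$.

The event $z_t=\star$ requires the lock to be idle at time $t-H-1$ and then pass all $K$ blocks. Given the path through time $t-H-1$, this has $\mathbb E_{\rm lock}$-probability at most $\Psi_t(w)$. On this event, the factors of (14) at times $t-H,\dots,t-1$ equal 1. Bayes' rule and (15) give

$$b_t\le\frac{L_{t-H-1}(w)}{L_{t-1}(w)}\,\Psi_t(w)\le2\Psi_t(w).\tag{16}$$

Moreover, $L_t/L_{t-1}=1+(1-2y_t)b_t/2$. Since $\ln x\le x-1$,

$$\mathbb E_w[\ln(L_t/L_{t-1})\mid\mathcal F_{t-1}]\le b_t^2/4\le\Psi_t(w)^2.\tag{17}$$

**Step 4: A hashing bound.** Let $\sigma_w$ be the first time at which $L_t(w)>\sqrt N$. Fix $t_0\le t-H-1$ and set

$$\nu(w)=L_{t_0}(w)\,\mathbf 1\{\sigma_w>t_0\},\qquad\bar\nu=\operatorname{avg}_w\nu(w).$$

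Then $\nu\le\sqrt N$ and $\mathbb E_0\bar\nu\le1$. We claim that

$$\mathbb E_0\operatorname{avg}_w\big[\nu(w)\Psi_t(w)^2\big]\le2\varepsilon^p.\tag{18}$$

Let $X$ be the matrix with rows $x_{t-H},\dots,x_{t-1}$. Under $\mathbb P_0$, it is uniform and independent of $\mathcal F_{t_0}$. For $v\in\mathbb F_q^H$, put

$$h(v)=q^H\operatorname{avg}_w\big[\nu(w)\mathbf 1\{Xw=v\}\big].$$

Then $\operatorname{avg}_vh=\bar\nu$. Distinct secrets satisfy $\Pr(Xw=Xw')=q^{-H}$. Expanding the square gives

$$\mathbb E_0\big[\operatorname{avg}_v(h-\bar\nu)^2\mid\mathcal F_{t_0}\big]\le\frac{q^H}N\operatorname{avg}_w\nu^2\le\frac{q^H}{\sqrt N}\,\bar\nu.$$

By (13) and the Cauchy-Schwarz inequality, $\mathbb E_0\operatorname{avg}_v|h-\bar\nu|\le\varepsilon^p$.

Lemma 3-3) and (12) give $\operatorname{avg}_v\Psi(v,a)^2\le\varepsilon^p$ for every action sequence $a$. This includes the sequence chosen adaptively by the learner. Therefore

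$$\operatorname{avg}_w[\nu\Psi_t^2]=\operatorname{avg}_v\big[h(v)\Psi(v,a)^2\big]\le\bar\nu\varepsilon^p+\operatorname{avg}_v|h-\bar\nu|.$$

Taking expectations proves (18).

**Step 5: The likelihood of the true secret stays small.** Sum (17) up to time $\sigma_w\wedge T$. Change measure, and use (15) and (18) with $t_0=t-H-1$. This gives

$$\operatorname{avg}_w\mathbb E_w\ln L_{\sigma_w\wedge T}\le\sum_{t=H+2}^T\mathbb E_0\operatorname{avg}_w\big[L_{t-1}\mathbf 1\{\sigma_w>t-H-1\}\Psi_t^2\big]\le3T\varepsilon^p.$$

The negative part of $\ln L_{\sigma_w\wedge T}$ has $\mathbb P_w$-mean at most 1, because $x\ln(1/x)\le1$. On $\{\sigma_w\le T\}$, this logarithm exceeds $\frac12\ln N$. Hence

$$\operatorname{avg}_w\mathbb P_w(\sigma_w\le T)\le\frac{2(3T\varepsilon^p+1)}{\ln N}\le0.12+\frac4n.\tag{19}$$

**Step 6: A small likelihood rules out success.** Use (16) at time $T'$, and apply (15) three times. Then use the Cauchy-Schwarz inequality and (18) with $t_0=T$:

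$$\operatorname{avg}_w\mathbb P_w(\sigma_w>T,\ z_{T'}=\star)\le2\big(\tfrac32\big)^3\,\mathbb E_0\operatorname{avg}_w[\nu\Psi_{T'}]\le10\varepsilon^{p/2}.\tag{20}$$

Now return to the original model, keeping $\sigma_w$ as the same function of $w$ and the observations. Condition on $w$, $\phi$ and $\mathcal F_T$. If the output is $\varepsilon$-feasible, Lemma 4-1) and (12) show that $z_{T'}=\star$ with conditional probability at least

$$4\varepsilon-\lambda\rho^{3H-1}\ge2\varepsilon.$$

Combining this with Step 2, (19) and (20) gives

$$\Pr(\text{the output is }\varepsilon\text{-feasible})\le0.12+\frac4n+\varepsilon^p+\frac{10\varepsilon^{p/2}+\varepsilon^p}{2\varepsilon}.$$

Since $p>2$ and $n=\Omega(\ln(1/\varepsilon))$, the right side is below $1/4$ for small $\varepsilon$. The same bound then holds for at least one pair $(w,\phi)$. $\blacksquare$

## Appendix F: Proof of Theorem 3

We use the following theorem of Raz [20]. Let $w$ be uniform on $\mathbb F_2^n$. An algorithm receives a stream of pairs $(x_t,\langle w,x_t\rangle)$, where the $x_t$ are independent and uniform. For every $c_0<1/20$ there is $c_0'>0$ such that, with at most $c_0n^2$ bits of memory and $2^{c_0'n}$ samples, it outputs $w$ with probability $O(2^{-c_0'n})$. The theorem holds for branching programs, so computation, a clock and random bits are free.

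Choose $m_0,m_1\in\mathcal M$ and a measurable set $A_1\subset\mathcal A$ with

$$\gamma=W_{m_1}(A_1)-W_{m_0}(A_1)>0.$$

Use the network of Section IV-C with $q=2$, which reads only $x$. The state is $(x,y)\in\mathbb F_2^n\times\{0,1\}$, and $C_1=y$. The next context is uniform. With probability $\rho$, the next value of $y$ is $\mathbf 1\{\mathbf 1_{A_1}(a)\ne\langle w,x\rangle\}$. Otherwise it is a fair coin.

Every transition law dominates $1-\rho$ times the uniform law. Thus (2) holds with $\lambda=1$. Let $\chi_\theta(x)=1-2W_{f_\theta(x)}(A_1)\in[-1,1]$. Then

$$J_1(\theta)=\frac12-\frac\rho2\,\mathbb E_x\big[\chi_\theta(x)(-1)^{\langle w,x\rangle}\big].$$

For $w\ne0$, the policy given by $f^w$ has $J_1=1/2-\rho\gamma/2$. Set $c_1=1/2-\rho\gamma/4$ and $\varepsilon_1=\rho\gamma/8$.

If $\theta$ is $\varepsilon_1$-feasible, the Fourier coefficient of $\chi_\theta$ at $w$ is at least $\gamma/4$. By Parseval's identity, at most $16/\gamma^2$ vectors have a coefficient this large.

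A stream of parity samples simulates this CMDP with one extra bit of memory, which holds $y$. Run the learner on the simulation, and output a uniformly chosen vector from the list of large coefficients. Whenever the learner succeeds, this recovers $w$ with probability at least $\gamma^2/16$.

By Raz's theorem, the learner's success probability, averaged over $w\ne0$, is $2^{-\Omega(n)}$. Since $n=\Theta(d)$, the theorem follows for small enough $c$. $\blacksquare$
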